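# Sparsification of monotone fuzzy relational equalities: single-exponential bounds for cells, Betti numbers and solution time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies systems of $n$ fuzzy relational equalities in $n$ unknowns in which each row is a maximum of continuous monotone semialgebraic terms. Each term has bounded description complexity and involves boundedly many unknowns, and there may be quadratically many terms. When every pair of unknowns shares boundedly many terms, the feasible region is proved to be a union of $2^{O(n)}$ pieces, on each of which only $O(n)$ terms matter. The main tool is a sparsification theorem for separately convex constraints over the reals.

Under the same assumptions, the sum of the Betti numbers of the feasible region is $2^{O(n)}$, and for rational data a randomized algorithm decides solvability in single-exponential time. The general bounds of real algebraic geometry give $2^{O(n\log n)}$, and without monotonicity there can be $n!$ components. For piecewise-linear terms, the region is a union of $2^{O(n)}$ convex cells, and for rational data a linear objective is minimized deterministically in single-exponential time.

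When overlaps are unrestricted, the exponent becomes $O(n+\omega)$, where $\omega$ is a fuzzy vertex cover number of the overlap pattern. This dependence on $\omega$ is necessary for the cell and Betti bounds. A single-exponential parameterized algorithm for directed power vertex cover follows.

## 1. Introduction

Fuzzy relational equations (FRE) go back to Sanchez [1]. For a continuous max-t-norm composition, the solution set is a finite union of boxes [2], and finding these boxes is tied to the covering problem [3]. Linear optimization over such sets has been studied for many compositions [4,5], including bipolar ones [6].

Ghodousian and Mollakazemiha [7] introduced a system in which two unknowns interact within each term:

$$\max_{j}\ \min\{a_{ij},x_i,x_j\}=b_i,\qquad i=1,\dots,n. \tag{1}$$

They resolved its feasible region into closed convex cells and showed that linear optimization over it contains minimum vertex cover. Their cells are indexed by triples of selection functions, of which there can be $2^{\Theta(n\log n)}$.

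The same growth appears if the minimum is replaced by another algebraic operation and general tools are applied. For $n^2$ polynomials of bounded degree in $n$ variables, the Milnor–Thom type bounds and the standard decision algorithms give $2^{O(n\log n)}$ [8–11]. We show that monotonicity removes the factor $\log n$.

Let $J=\{1,\dots,n\}$, and let the finite set $E$ of *terms* be partitioned into nonempty *rows* $E_i$, $i\in J$. The problem studied here is

$$
\begin{array}{l}
\min\ c^Tx\\[2pt]
\max_{e\in E_i}\varphi_e(x)=b_i,\qquad i\in J,\\[2pt]
x\in[0,1]^n .
\end{array} \tag{2}
$$

Two integers $k$ and $s$ are fixed, and the following is assumed throughout.

- A term $e\in E_i$ depends only on the variables in a set $J_e\ni i$ with $|J_e|\le k$.
- The real function $\varphi_e$ is continuous and *monotone*: in each variable it is everywhere nondecreasing or everywhere nonincreasing.
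- The graph of $\varphi_e$ has *complexity at most $s$*: it is a Boolean combination of sign conditions on at most $s$ real polynomials of degree at most $s$.

A set described by polynomials of degree one is *semilinear*. A term is *piecewise linear* if its graph is described in this way.

Problem (2) includes (1), its product and averaging analogues, and bipolar terms, and different terms may use different operations. Classical FRE are obtained with one dummy variable per row. Arbitrary systems of monotone inequalities of the above kind are obtained by adding the constant term $b_i$ to each row.

Let $d_{uv}$ be the number of terms whose set $J_e$ contains two given distinct variables $u,v$. Define

$$\omega=\min\Big\{\sum_{j\in J}w_j:\ w\ge0,\ \ \max\{w_u,w_v\}\ge\log_2d_{uv}\ \text{ whenever } d_{uv}\ge1\Big\}. \tag{3}$$

This is itself a fuzzy vertex cover number. If every $d_{uv}\le d$, then $\omega\le n\log_2d$. In particular, $\omega\le n$ for (1).

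Let $S$ be the feasible region of (2). With constants depending only on $k$ and $s$, we prove the following.

1. $S$ is a union of $2^{O(n+\omega)}$ pieces, each retaining $O(n)$ terms. For piecewise-linear terms it is a union of $2^{O(n+\omega)}$ polytopes (Theorem 2).
2. The sum of the Betti numbers of $S$ is $2^{O(n+\omega)}$ (Theorem 3).
3. For rational data of length $L$, time $2^{O(n+\omega)}L^{O(1)}$ suffices to solve (2) with piecewise-linear terms (Theorem 4). The same time suffices for a randomized algorithm for the decision version with general terms (Theorem 5).

All three rest on Theorem 1, a real analogue of the sparsification lemma of Impagliazzo, Paturi and Zane for Boolean formulas [12]. Its proof borrows the use of small fingerprints from the container method [13,14]. It also uses random sampling in the spirit of Clarkson and Shor [15], and it replaces coordinates in stages, as Goldreich, Goldwasser and Ron do [16].

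The closest counting result known to us is the simply exponential bound on stable matchings of Karlin, Oveis Gharan and Weber [17], whose constant was improved in [18,19]. In our language it concerns threshold constraints in two variables, and its qualitative form follows from Theorem 1. Fukuda and Szedlák [20] showed that two variables per inequality do not by themselves keep a polytope small. This is why overlaps have to enter the bounds.

Section 2 proves the sparsification theorem. Section 3 describes the feasible region, and Section 4 gives the algorithms. Section 5 treats power vertex cover and stable matchings. The examples in Section 6 show that monotonicity cannot simply be dropped and that $\omega$ is needed.

## 2. A simplification rule

Below, "bounded" means bounded in terms of $k$ and $s$. The letter $C$ denotes such a constant and may change from line to line. We use three standard facts.

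**(F1)** A first-order formula of bounded length about sets of bounded complexity, in boundedly many variables, defines a set of bounded complexity. Semilinear data give a semilinear set, and for rational data a description is computable in polynomial time. A closed set of bounded complexity in bounded dimension is obtained by unions and intersections from boundedly many inequalities $p\ge0$ of bounded degree [11,21].

**(F2)** Let $0<\rho\le N$. Then $N$ polynomials of bounded degree in at most $\rho$ variables realize at most $(CN/\rho)^\rho$ sign vectors [9]. For rational data, one can compute a point in every connected component of every sign set in time $(CN/\rho)^\rho$ times a polynomial in the input length. Signs of further polynomials of bounded degree at these points can be found within the same bound [10,11].

**(F3)** Consider a formula with $n$ existential quantifiers, $\ell\ge1$ free variables, and $N$ integer polynomials of bounded degree and coefficient length $L$. It is equivalent to a quantifier-free formula with $(2N)^{O(n\ell)}$ polynomials of degree $2^{O(n)}$ and coefficient length $L\,2^{O(n\ell)}$ [11, Chapter 14].

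**Definition 1.** A set is *separately convex* if every line parallel to a coordinate axis meets it in an interval, possibly empty. A *constraint system* is a finite family of separately convex sets $K_e\subseteq\mathbb R^{J_e}$, $e\in E$, of complexity at most $s$, where $J_e\subseteq J$ and $1\le|J_e|\le k$. A point $x\in\mathbb R^n$ *satisfies* $e$ if its restriction to $J_e$ lies in $K_e$, and *violates* $e$ otherwise. The number $\omega$ is defined by (3).

Sublevel and superlevel sets of monotone functions are separately convex.

We first describe one round of simplification, which reduces $\Delta n$ constraints to $\sqrt\Delta\,n$. Fix a vector $w$ that is feasible in (3). Suppose that $|E|\le\Delta n$, where $\Delta$ is large enough that

$$q=\big\lfloor\Delta^{1/(2k^2+4)}\big\rfloor\ge2k\,5^k .$$

Let $P$ consist of the variables $v$ with $2^{w_v}>q$ and the variables that occur in more than $\Delta^2$ constraints. There are at most $kn/\Delta\le n/q$ variables of the second kind. Any two variables outside $P$ share at most $q$ constraints. Put

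$$\beta_t=2kq\,(5q^k)^t,\qquad \tau_t=q\beta_{t-1},$$

so that $\beta_k\le q^{k^2+2}\le\sqrt\Delta$. List the elements of each $J_e$ as $e(1),e(2),\dots$, and let $E(v,t)=\{e:e(t)=v\}$.

For an interval $A\subseteq\mathbb R$, let $A^\downarrow$ and $A^\uparrow$ be its downward and upward closures. We call these sets *rays*, allowing $\varnothing$ and $\mathbb R$. Then $A=A^\downarrow\cap A^\uparrow$, and rays of one direction are totally ordered by inclusion.

**Definition 2.** A *key* is a tuple $(R_1,\dots,R_k)$ with $P\subseteq R_t\subseteq J$ and $|R_t\setminus P|\le4n/q$. A constraint $e\in E(v,t)$ is *visible at step $t$* if $e(j)\in R_t$ for every $j>t$.

Given a key and $y\in\mathbb R^n$, define intervals $I_{v,t}(y)$ successively for $t=1,\dots,k$. For $e\in E(v,t)$, let

$$A_{e,t}(y)=\Big\{\xi\in\mathbb R:\ \prod_{j<t}I_{e(j),j}(y)\times\{\xi\}\times\prod_{j>t}\{y_{e(j)}\}\subseteq K_e\Big\}.$$

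By separate convexity this is an intersection of intervals, hence an interval.

- If $v\in R_t$, put $I_{v,t}(y)=\{y_v\}$.
- If $v\notin R_t$, let $e$ range over the visible members of $E(v,t)$. Let $I_{v,t}(y)$ consist of the numbers that lie outside at most $\tau_t$ of the rays $A_{e,t}(y)^\downarrow$ and outside at most $\tau_t$ of the rays $A_{e,t}(y)^\uparrow$.

Finally, let

$$F(y)=\Big\{e\in E:\ \prod_jI_{e(j),j}(y)\not\subseteq K_e\Big\}.$$

By induction on $t$, the intervals $I_{v,t}(y)$ and the set $F(y)$ depend only on the coordinates of $y$ in $R=R_1\cup\dots\cup R_k$.

**Lemma 1.** If $x$ violates at most $n$ constraints, then there is a key such that $x_v\in I_{v,t}(x)$ for all $v,t$, and $|F(x)|\le\sqrt\Delta\,n$.

**Proof.** We omit the argument $x$. Let $B_t$ be the set of constraints $e$ for which

$$\prod_{j\le t}I_{e(j),j}\times\prod_{j>t}\{x_{e(j)}\}\not\subseteq K_e .$$

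Then $|B_0|\le n\le\beta_0n$ and $B_k=F(x)$. For $e\in E(v,t)$,

$$e\notin B_{t-1}\iff x_v\in A_{e,t},\qquad\quad e\notin B_t\iff I_{v,t}\subseteq A_{e,t}. \tag{4}$$

A constraint with fewer than $t$ variables does not change status at step $t$.

Suppose that $R_1,\dots,R_{t-1}$ have been chosen and $|B_{t-1}|\le\beta_{t-1}n$. All the intervals $A_{e,t}$ are then determined. We choose $R_t$ so that $x_v\in I_{v,t}$ for every $v$ and $|B_t|\le\beta_tn$.

Let $V_1$ be the set of $v$ with $|E(v,t)\cap B_{t-1}|>\tau_t$. The sets $E(v,t)$, $v\in J$, are disjoint, so $|V_1|\le n/q$.

Put $N=2q^{k-1}\tau_t$. For each $v\notin P$ with $|E(v,t)|>N$, let $M_v^\downarrow$ consist of $N$ members of $E(v,t)$ with the smallest rays $A_{e,t}^\downarrow$. Define $M_v^\uparrow$ in the same way.

Choose $U\subseteq J$ at random, including each variable independently with probability $1/q$. For one of the sets $M_v^\downarrow,M_v^\uparrow$, let $Y$ count its members $e$ with $e(j)\in P\cup U$ for all $j>t$. Then

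$$\mathbb EY\ge Nq^{-(k-1)}=2\tau_t .$$

Two of the indicators making up $Y$ are independent unless their constraints share a variable $u\notin P$ other than $v$. Since $d_{uv}\le q$, each indicator is dependent on at most $kq$ indicators, itself included. Hence $\operatorname{Var}Y\le kq\,\mathbb EY$. Chebyshev's inequality gives

$$\Pr(Y\le\tau_t)\le\frac{4kq}{\mathbb EY}\le\frac{2k}{\beta_{t-1}}\le\frac1q .$$

Let $V_2$ be the set of $v$ for which $Y\le\tau_t$ in at least one direction. The expectation of $|U|+|V_2|$ is at most $3n/q$. Fix $U$ with $|U|+|V_2|\le3n/q$, and set

$$R_t=P\cup V_1\cup U\cup V_2 .$$

If $v\in R_t$, then $I_{v,t}=\{x_v\}$, and by (4) no member of $E(v,t)$ changes status.

Now let $v\notin R_t$. Since $v\notin V_1$, the number $x_v$ lies outside at most $\tau_t$ of the intervals $A_{e,t}$, $e\in E(v,t)$. Therefore $x_v\in I_{v,t}$.

We claim that at most $2N$ members of $E(v,t)$ belong to $B_t$. This is clear if $|E(v,t)|\le N$. Otherwise take $e\in E(v,t)$ outside $M_v^\downarrow\cup M_v^\uparrow$. A number outside $A_{e,t}^\downarrow$ lies outside the downward rays of all members of $M_v^\downarrow$. More than $\tau_t$ of these members are visible, because $v\notin V_2$. Thus $I_{v,t}\subseteq A_{e,t}^\downarrow$, and likewise $I_{v,t}\subseteq A_{e,t}^\uparrow$. By (4), $e\notin B_t$, which proves the claim.

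Consequently $|B_t|\le(\beta_{t-1}+2N)n=(1+4q^k)\beta_{t-1}n\le\beta_tn$. ∎

**Lemma 2.** For each key, $\mathbb R^R$ has a partition into at most $\Delta^{C(|P|+n/q)}$ semialgebraic sets $\sigma$, on each of which $F(y)$ is constant. For semilinear constraints, the partition can be chosen so that every set

$$Q_\sigma=\{y\in\mathbb R^n:\ y|_R\in\sigma,\ \ y_v\in I_{v,t}(y)\text{ for all }v,t\}$$

is defined by a conjunction of linear equations and weak or strict linear inequalities.

**Proof.** We refine the trivial partition $k+1$ times. After $t\le k$ refinements the following invariant will hold. On each part, every $I_{v,j}(y)$ with $j\le t$ is given by one fixed formula of bounded complexity that involves boundedly many coordinates of $y|_R$.

Assume this for $t-1$, and fix a part. By (F1), the rays of the constraints visible at step $t$ also have such formulas. For every $v\notin R_t$ and all visible $e,f\in E(v,t)$, consider the conditions

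$$A_{e,t}(y)^\downarrow\subseteq A_{f,t}(y)^\downarrow,\qquad A_{e,t}(y)^\uparrow\subseteq A_{f,t}(y)^\uparrow .$$

There are at most $2n\Delta^4$ of them, each of bounded complexity. Refine the part by the signs of their polynomials.

On each new part the order of the rays is fixed. If at most $\tau_t$ members of $E(v,t)$ are visible, then $I_{v,t}=\mathbb R$. Otherwise $I_{v,t}$ is the intersection of the $(\tau_t+1)$-th smallest downward ray and the $(\tau_t+1)$-th smallest upward ray. Only two fixed constraints enter this formula, so the invariant holds for $t$.

After $k$ refinements, each of the at most $\Delta n$ conditions $e\in F(y)$ has bounded complexity on each part. The last refinement uses their polynomials.

Put $\rho=|P|+4kn/q$, so that $|R|\le\rho$. Each refinement of a part uses at most $Cn\Delta^4$ polynomials of bounded degree. By (F2), it produces at most

$$(Cn\Delta^4/\rho)^\rho\le(Cq\Delta^4)^\rho\le\Delta^{C\rho}$$

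parts. This proves the count.

In the semilinear case, each $\sigma$ is a sign set of affine functions. The formula for a ray compares $\xi$ with boundedly many affine functions $g_l(y)$ and tests the signs of boundedly many other affine functions of $y$. For the at most $2kn$ rays that define the intervals, add these other functions and the differences $g_l-g_{l'}$ to the last refinement. On each final part, such a ray is then identically $\varnothing$, identically $\mathbb R$, or given by one fixed inequality between $\xi$ and some $g_l(y)$. Hence $Q_\sigma$ has the stated form. ∎

**Remark 1.** Scan the pairs $uv$ with $d_{uv}\ge1$ in order of decreasing $d_{uv}$, and build a matching $M$ greedily. Give both ends of each $uv\in M$ the weight $\log_2d_{uv}$, and give the other variables weight $0$. This vector is feasible in (3). Since the pairs in $M$ are disjoint,

$$\omega\le2\sum_{uv\in M}\log_2d_{uv}\le2\omega. \tag{5}$$

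**Theorem 1 (sparsification).** For all $k,s$ and $\varepsilon>0$ there is a constant $C$ with the following property. Every constraint system admits at most $2^{\varepsilon n+C\omega}$ pairs $(Q,F)$, with $Q\subseteq\mathbb R^n$ semialgebraic and $F\subseteq E$, such that:

**(a)** $|F|\le Cn$;

**(b)** every point of $Q$ satisfies every constraint outside $F$;

**(c)** every point that violates at most $n$ constraints lies in some $Q$.

For semilinear constraints, each $Q$ is a convex set of the form described in Lemma 2. For rational data of length $L$, the pairs can be computed in time $2^{O(n+\omega)}L^{O(1)}$.

**Proof.** Use the weights of Remark 1. In one round, take the pairs $(Q_\sigma,F)$ over all keys and all parts $\sigma$, where $F$ is the value of $F(y)$ on $\sigma$. Keep those with $|F|\le\sqrt\Delta\,n$. Property (b) holds by Definition 2, and (c) holds by Lemma 1.

There are at most $q^{4kn/q}$ keys. By Lemma 2, the base-two logarithm of the number of pairs is therefore at most

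$$C_1\Big(\big|\{v:2^{w_v}>q\}\big|+\frac nq\Big)\log_2\Delta, \tag{6}$$

where $C_1$ depends only on $k$ and $s$.

Let $\Lambda$ be a large integer, put $\Delta_j=\Lambda^{2^j}$, and let $q_j$ be the corresponding value of $q$. Let $h\ge0$ be least with $|E|\le\Delta_hn$. Start from the pair $(\mathbb R^n,E)$. For $j=h,h-1,\dots,1$, apply one round with $\Delta=\Delta_j$ to each current set $F$, and intersect the new sets $Q_\sigma$ with the current $Q$.

Properties (b) and (c) are preserved, since a point that violates at most $n$ constraints of $E$ does so in every subsystem. At the end $|F|\le\Lambda n$.

It remains to sum (6) over the rounds. If $2^{w_v}>q_j$, then $\log_2\Delta_j\le(4k^2+8)w_v$. The numbers $\log_2\Delta_j$ form a geometric progression, so the first terms of (6) contribute $O(\sum_vw_v)=O(\omega)$. The second terms contribute at most

$$C_1n\sum_{j\ge1}\frac{\log_2\Delta_j}{q_j},$$

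which is at most $\varepsilon n$ when $\Lambda$ is large enough.

For rational data, enumerate the keys and carry out the refinements of Lemma 2 by (F1) and (F2). Every round works with a subset of the original constraints, so coefficient lengths do not grow from round to round. This gives the time bound. ∎

By (b) and (c), if a point violates at most $n$ constraints, then all the constraints it violates lie in a single set $F$.

## 3. Feasible solution set of the problem

Subtracting $b_i$ from the terms of row $i$, we assume that $b=0$. We extend each $\varphi_e$ to all real arguments by first moving every coordinate to the nearest point of $[0,1]$. This preserves continuity, monotonicity, bounded complexity and piecewise linearity.

**Definition 3.** For $G\subseteq E$, let $S(G)$ be the feasible region of (2) after the terms outside $G$ have been deleted. It is empty if some row loses all its terms.

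**Theorem 2.** There are at most $2^{C(n+\omega)}$ pairs $(Q,G)$, with $Q$ semialgebraic and $|G|\le Cn$, such that

$$S=\bigcup_{(Q,G)}Q\cap S(G).$$

If the terms are piecewise linear, then $S$ is a union of at most $2^{C(n+\omega)}$ convex polytopes.

**Proof.** Apply Theorem 1 to the constraints $\varphi_e\le0$, obtaining pairs $(Q,F)$. We must also retain, in each row, a term that attains $0$.

Split $E_i$ into the set $E_i^+$ of terms that are nondecreasing in $x_i$ and the set $E_i^-$ of the others. For $e\in E_i^\pm$, define

$$\zeta_e(x)=\min\Big(\big\{\pm t:\ t\in[0,1],\ \varphi_e(x_1,\dots,x_{i-1},t,x_{i+1},\dots,x_n)\ge0\big\}\cup\{2\}\Big).$$

This function does not depend on $x_i$ and is monotone in the other variables. For $x\in[0,1]^n$,

$$\varphi_e(x)\ge0\iff\pm x_i\ge\zeta_e(x). \tag{7}$$

Choose a finite set $X\subseteq S$ containing one point for each set $\{e:\varphi_e(x)=0\}$ that occurs on $S$. Choose distinct numbers $\eta_e>0$, smaller than every nonzero difference $|\zeta_e(x)-\zeta_f(x)|$ with $x\in X$. Introduce $2n$ new variables $z_i^\pm$ and the constraints

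$$z_i^\pm<\zeta_e(x)+\eta_e,\qquad e\in E_i^\pm. \tag{8}$$

These constraints are separately convex, have bounded complexity, and involve at most $k$ variables each. Giving $z_i^\pm$ the weight of $x_i$ shows that their number (3) is at most $3\omega$. Theorem 1, applied in $3n$ variables, yields $2^{O(n+\omega)}$ sets $F'$ of size $O(n)$.

For $x\in X$, let $z_i^\pm$ be the minimum of the right-hand sides of (8) over $E_i^\pm$, or $0$ if that set is empty. In each nonempty $E_i^\pm$, exactly one constraint (8) is then violated, and it minimizes $\zeta_e(x)$. These at most $2n$ terms lie in one set $F'$. By (7), this $F'$ contains in every row a term with $\varphi_e(x)=0$. By the choice of $X$, such an $F'$ exists for every $x\in S$.

Take all pairs $(Q,F\cup F')$. Every $x\in S$ lies in one of the sets $Q\cap S(F\cup F')$. Conversely, the deleted terms are nonpositive on $Q$, so each of these sets lies in $S$.

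In the piecewise-linear case, $S(G)$ is a union of sign sets of $O(n)$ affine functions, and there are $3^{O(n)}$ such sign sets. Intersect them with $Q$ and take closures. The resulting sets are polytopes, and they lie in $S$ because $S$ is closed. ∎

A small cover does not by itself bound the higher Betti numbers. For that we perturb the problem and apply Theorem 1 to the constraints that are active at a critical point. Let $\mathfrak b(X)$ denote the sum of the Betti numbers of $X$ over an arbitrary fixed field.

**Definition 4.** For a positive vector $\delta=(\delta_e)_{e\in E}$, let

$$S_\delta=\{x\in[0,1]^n:\ \varphi_e(x)\le\delta_e\text{ for all }e,\ \text{ and every row has a term with }\varphi_e(x)\ge-\delta_e\}.$$

Call $\delta$ *generic* if no point satisfies $|\varphi_e(x)|=\delta_e$ for more than $n$ terms. Put

$$D(x)=\{i:\ \varphi_e(x)\le-\delta_e\text{ for all }e\in E_i\}.$$

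For $D\subseteq J$ and $e\in E_i$, let $\theta_e^D=-\delta_e$ if $i\in D$, and let $\theta_e^D=\delta_e$ otherwise.

For any $n+1$ terms, the image of $x\mapsto(|\varphi_e(x)|)_e$ is a semialgebraic subset of $\mathbb R^{n+1}$ of dimension at most $n$. Hence almost every $\delta$ is generic.

**Lemma 3.** Let $X\subseteq\mathbb R^n$ be compact and obtained by unions and intersections from finitely many inequalities $p\ge0$, $p\in\mathcal P$, of degree at most $r$, where $r\ge1$. Suppose that at every point the members of $\mathcal P$ vanishing there have linearly independent gradients.

Let $\mathcal G$ be a family of subsets of $\mathcal P$, each of size at most $N$. Suppose that every point of $X$ has a neighborhood in which membership in $X$ is determined by the signs of the polynomials in one member of $\mathcal G$. Then

$$\mathfrak b(X)\le|\mathcal G|\,2^N(4r^2)^n .$$

**Proof.** The sign sets of $\mathcal P$ form a Whitney stratification. We use stratified Morse theory [22, Part I]. For generic $a$, the function $g(x)=\|x-a\|^2$ is a stratified Morse function on $X$. The local Morse data at a critical point are the product of the tangential and the normal data. Therefore $\mathfrak b(X)$ is at most the sum, over the critical points, of the total dimension of the homology of the normal data.

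Let $x$ be a critical point, and let $\mathcal T$ be the set of polynomials vanishing at $x$. Then $|\mathcal T|\le n$ and

$$2(x-a)=\sum_{p\in\mathcal T}\lambda_p\nabla p(x),\qquad p(x)=0\quad(p\in\mathcal T), \tag{9}$$

where every $\lambda_p\ne0$ by the Morse condition. Use $u_p=p$, $p\in\mathcal T$, as normal coordinates. The normal slice of $X$ is the germ of a cone $Y\subseteq\mathbb R^{\mathcal T}$ that is a union of closed orthants. The normal data have the homology of the pair $(Y,Y^-)$, where $Y^-=Y\cap\{\lambda\cdot u=-1\}$.

The set $Y^-$ is a polyhedral complex with at most $3^n$ faces, none containing a line. It deformation retracts onto its bounded faces. So $x$ contributes at most $3^n+1\le4^n$.

Let $G\in\mathcal G$ describe $X$ near $x$. If some $p\in\mathcal T$ is not in $G$, then $Y$ is invariant under translation along the $u_p$-axis. Projection along that axis maps $Y^-$ homeomorphically onto the cone $Y\cap\{u_p=0\}$. Both $Y$ and $Y^-$ are then contractible, and $x$ contributes nothing.

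Thus only the at most $|\mathcal G|2^N$ subsets $\mathcal T$ of members of $\mathcal G$ matter. For each of them, the critical points give nonsingular solutions $(x,\lambda)$ of (9). By Bézout's inequality there are at most $r^{2n}$ such solutions. ∎

**Theorem 3.** The feasible region of Problem (2) satisfies $\mathfrak b(S)\le2^{C(n+\omega)}$.

**Proof.** We may assume that $S\ne\varnothing$. Being compact and semialgebraic, $S$ is a retract of an open neighborhood $W$. Hence $\mathfrak b(S)\le\mathfrak b(X)$ whenever $S\subseteq X\subseteq W$. We construct such an $X$ to which Lemma 3 applies.

Choose a generic $\delta$ so small that $S_\delta\subseteq W$. By compactness of the cube, there is $\gamma>0$ such that at every point at most $n$ terms satisfy

$$\big|\,|\varphi_e(x)|-\delta_e\big|\le\gamma. \tag{10}$$

By (F1), describe each set $\{\varphi_e\le\delta_e\}$ and each set $\{\varphi_e\ge-\delta_e\}$ by unions and intersections of boundedly many inequalities $p\ge0$. Describe the cube by $2n$ inequalities. Relax every occurrence of an inequality to $p+\eta\ge0$, with its own small $\eta>0$. Call the relaxed sets $K_e^{\le}$ and $K_e^{\ge}$, and let $X$ be the resulting relaxation of $S_\delta$.

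By Sard's theorem, almost every choice of the numbers $\eta$ satisfies the gradient condition of Lemma 3. If they are small enough, compactness gives $S\subseteq X\subseteq W\cap(-1,2)^n$. It also gives the following inclusions within $[-1,2]^n$:

$$\{\varphi_e\le\delta_e\}\subseteq K_e^{\le}\subseteq\{\varphi_e<\delta_e+\gamma\},\qquad
\{\varphi_e\ge-\delta_e\}\subseteq K_e^{\ge}\subseteq\{\varphi_e>-\delta_e-\gamma\}.$$

For each of the $2^n$ sets $D\subseteq J$, apply Theorem 1 to the constraints

$$\varphi_e<\theta_e^D-\gamma,\qquad e\in E. \tag{11}$$

Altogether this gives $2^{O(n+\omega)}$ sets $F$ of size $O(n)$.

Let $x\in X$ and $D=D(x)$. Every term satisfies $\varphi_e(x)<\theta_e^D+\gamma$. A term that violates (11) at $x$ therefore satisfies (10). So there are at most $n$ such terms, and they all lie in one set $F$. In a neighborhood of $x$, three things hold.

- The condition $K_e^{\le}$ is true for every $e\notin F$.
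- Every row $i\notin D$ has a term with $\varphi_e>-\delta_e$, so the union of the sets $K_e^{\ge}$ in that row imposes no restriction.
- In every row $i\in D$, the condition $K_e^{\ge}$ is false for every $e\notin F$.

Near $x$, membership in $X$ is thus determined by the $O(n)$ polynomials belonging to the cube and to the terms of $F$. Lemma 3 completes the proof. ∎

For the direct generalization of (1), no algebraic assumption is needed.

**Corollary 1.** There is an absolute constant $C$ such that, for every continuous t-norm $T$ and all $a_{ij},b_i\in[0,1]$, the solution set of

$$\max_jT(a_{ij},x_i,x_j)=b_i,\qquad i\in J,$$

has total Betti number at most $C^n$. After one increasing homeomorphism of $[0,1]$ is applied to all coordinates, it is a union of at most $C^n$ polytopes.

**Proof.** The t-norm $T$ is an ordinal sum of Archimedean t-norms on intervals $[\alpha,\beta]$, each with a decreasing additive generator $f$ satisfying $f(\beta)=0$ [23].

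Suppose that $b_i\in[\alpha,\beta)$ and $f(b_i)<\infty$. The conditions $T\le b_i$ and $T\ge b_i$ are then decided by comparing the three arguments with $b_i$ and, when all three are at least $b_i$, comparing

$$\sum_{t=a_{ij},\,x_i,\,x_j}f(\min\{t,\beta\})\quad\text{with}\quad f(b_i).$$

For every other value of $b_i$, they are decided by comparing the least argument with $b_i$.

In each summand that contains a $b_i$ of the first kind, let $b'$ be the least one. Choose the homeomorphism to be an affine function of $f$ on $[b',\beta]$, fixing the endpoints, and to be the identity outside these intervals.

In the new coordinates, the two conditions define a closed down-set and a closed up-set that cover the domain of the term. Both are semilinear of absolutely bounded complexity. Replace the term by the distance to the first set minus the distance to the second, in the maximum norm, where the distance to $\varnothing$ is taken to be $1$. With $b=0$, this gives an equivalent piecewise-linear system with $k=2$ and $\omega\le n$. Theorems 2 and 3 apply. ∎

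## 4. Optimal solution of the problem

In this section all data are rational, and $L$ is their total length.

**Theorem 4.** For piecewise-linear terms, one can deterministically find an optimal solution of Problem (2), or establish infeasibility, in time $2^{O(n+\omega)}L^{O(1)}$.

**Proof.** In the proof of Theorem 2, the points of $X$ can be chosen rational and of polynomial length, since every nonempty sign set of rational affine functions contains such a point. The values $\zeta_e(x)$, $x\in X$, then also have polynomial length. We may therefore take the $\eta_e$ to be distinct sufficiently small multiples of $2^{-L^{O(1)}}$ without knowing $X$.

Theorem 1 now computes all pairs $(Q,G)$. Enumerate the convex pieces in Theorem 2, discard the empty ones, and minimize $c^Tx$ over the closure of each remaining piece. Both tasks are linear programs of polynomial size. Return the best solution found. ∎

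For general terms we decide whether $S$ meets $\Omega=\{x\in[0,1]^n:c^Tx\le z\}$, where $z$ is a given rational number. Solvability is the case $c=0$, $z=0$.

**Algorithm 1.** Let $\delta_0=2^{-L2^{Cn}}$ and $N=2^{L^C}$, where $C$ is a sufficiently large integer.

1. Choose each $\delta_e$ independently and uniformly from $\{\delta_0/N,2\delta_0/N,\dots,\delta_0\}$.
2. For every $D\subseteq J$, compute the sets $F$ of Theorem 1 for the constraints $\varphi_e<\theta_e^D$.
3. For each such $D$ and $F$, take the $O(n)$ polynomials that describe $\Omega$ and the sets $\{\varphi_e=\theta_e^D\}$, $e\in F$. Compute a point in every connected component of each of their sign sets.
4. Accept if one of these points lies in $S_\delta\cap\Omega$.

**Theorem 5.** Algorithm 1 runs in time $2^{O(n+\omega)}L^{O(1)}$. It never accepts if $S\cap\Omega=\varnothing$, and otherwise it accepts with probability at least $2/3$.

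**Proof.** The numbers $\delta_e$ have length $2^{O(n)}L^{O(1)}$. The time bound follows from Theorem 1 and (F2).

Consider the numbers $t\ge0$ for which the relaxation with all $\delta_e=t$ meets $\Omega$. They form the empty set or a closed ray $[t_0,\infty)$, and $t_0=0$ exactly when $S$ meets $\Omega$. If $t_0>0$, then by (F3) it is a root of a nonzero integer polynomial with coefficient length $L2^{O(n)}$. Cauchy's root bound gives $t_0>\delta_0$. So the algorithm never accepts wrongly.

For any $n+1$ terms, the image of $x\mapsto(|\varphi_e(x)|)_e$ has empty interior. By (F3), it lies in the zero set of a nonzero polynomial of degree $2^{n^{O(1)}}$. The Schwartz–Zippel bound, summed over at most $|E|^{n+1}$ choices of terms, shows that $\delta$ is generic with probability at least $2/3$.

Assume that $\delta$ is generic and $S\cap\Omega\ne\varnothing$. For $y\in S_\delta\cap\Omega$, put

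$$\Gamma(y)=\{e:\varphi_e(y)=\theta_e^{D(y)}\}.$$

Choose $x\in S_\delta\cap\Omega$ so that $D=D(x)$ is maximal under inclusion and, among points with this $D$, the set $\Gamma=\Gamma(x)$ is maximal. The constraints of Step 2 violated by $x$ are exactly those in $\Gamma$. Since $|\Gamma|\le n$, some $F$ contains $\Gamma$. Moreover, every row in $D$ has a term in $\Gamma$.

Let $Z$ be the connected component of $x$ in

$$\{y\in\Omega:\varphi_e(y)=\theta_e^D\text{ for all }e\in\Gamma\},$$

and let $Z'=\{y\in Z\cap S_\delta:D(y)\supseteq D\}$. The set $Z'$ is closed and contains $x$.

If $y\in Z'$, maximality gives $D(y)=D$ and $\Gamma(y)=\Gamma$. Thus $\varphi_e(y)<\theta_e^D$ for all $e\notin\Gamma$, and every row outside $D$ has a term with $\varphi_e(y)>-\delta_e$. These strict inequalities persist near $y$. The terms of $\Gamma$ are constant on $Z$, and they supply a term equal to $-\delta_e$ in each row of $D$. Hence $Z'$ is open in $Z$.

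It follows that $Z=Z'\subseteq S_\delta\cap\Omega$. The set $Z$ contains a whole component of one of the sign sets in Step 3, so the algorithm accepts. ∎

**Remark 2.** Minimum vertex cover is a special case with $\omega\le n$ [7]. Under the exponential time hypothesis [12], in its randomized form for Theorem 5, the factor $2^{O(n)}$ cannot be replaced by $2^{o(n)}$.

## 5. Two special cases

### 5.1. Directed power vertex cover

Each edge $uv$ of a simple graph carries two positive demands $t_{uv}$ and $t_{vu}$. One minimizes $\sum_vx_v$ over $x\ge0$, subject to $x_u\ge t_{uv}$ or $x_v\ge t_{vu}$ for every edge. Angel, Bampis, Escoffier and Lampis [24] solved this problem in time $\kappa^\kappa L^{O(1)}$, where $\kappa$ is the number of positive coordinates. They obtained single-exponential time in $\kappa$ for symmetric demands.

**Theorem 6.** A best solution with at most $\kappa$ positive coordinates can be found, if one exists, in time $2^{O(\kappa)}L^{O(1)}$.

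**Proof.** Scale the demands into $[0,1]$. Use the terms $\min\{t_{uv}-x_u,\ t_{vu}-x_v\}$, a constant term $0$ in each row, and $b=0$. Then $\omega=0$, so Theorem 4 solves an instance on $r$ vertices in time $2^{O(r)}L^{O(1)}$. Lower bounds on variables can be added as further terms. It therefore suffices to list $2^{O(\kappa)}$ candidate supports.

The support of an optimal solution $x$ is a vertex cover. Branching on uncovered edges lists at most $2^\kappa$ vertex covers of size at most $\kappa$, one of which, $W$, lies in this support.

For $u\in W$, sort the neighbors $v\notin W$ by decreasing $t_{uv}$. Those with $t_{uv}>x_u$ form an initial segment and must belong to the support. A vertex outside $W$ that lies in none of these segments has value $0$, by optimality. The support is therefore the union of $W$ and these segments.

Process the vertices of $W$ in a fixed order. The union is determined by how many new vertices each segment contributes. These numbers sum to at most $\kappa$, which leaves at most $\binom{2\kappa}{\kappa}\le4^\kappa$ possibilities.

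For each candidate support of size at most $\kappa$, set the other variables to $0$. The edges leaving the support become lower bounds, and Theorem 4 applies. ∎

### 5.2. Stable matchings

Regard $J$ as a set of agents and the sets $J_e$ as possible coalitions of size at most $k$. Each agent strictly ranks its coalitions and prefers any of them to being unmatched. A family of disjoint coalitions is *stable* if no other coalition is preferred by all of its members to what they have.

**Corollary 2.** There are at most $2^{C(n+\omega)}$ stable families.

**Proof.** Let $r_j(e)$ be the rank of $e$ for agent $j$, with rank $1$ the best. Let $K_e$ be the constraint "$x_j<r_j(e)$ for some $j\in J_e$".

For a stable family, let $x_j$ be the rank of the coalition of $j$, or $|E|+1$ if $j$ is unmatched. The constraints violated by $x$ are exactly the members of the family, and there are at most $n$ of them. So the family is a subset of one of the sets $F$ in Theorem 1. ∎

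For distinct coalitions of size two, $\omega=0$, and this is the theorem of [17]. The proof also gives a simply exponential bound for larger coalitions whenever any two agents share boundedly many of them.

## 6. Examples

In both examples $b=0$ and every row contains the constant term $0$. Problem (2) then asks that all terms be nonpositive.

**Example 1 (monotonicity cannot be dropped).** Take the terms $1/n-|x_u-x_v|$ for $u<v$. They are piecewise linear, with $k=2$ and $\omega=0$, but they are not monotone. The feasible region has $n!$ components, one for each ordering of the coordinates.

**Example 2 ($\omega$ is needed for every pattern).** Let $r\ge2$ and $0=t_1<\dots<t_r=1$. The $r$ monotone terms

$$1-x_u-x_v,\qquad\min\{x_u-t_l,\ x_v-1+t_{l+1}\}\quad(l=1,\dots,r-1)$$

leave exactly the $r$ points $(t_l,1-t_l)$ of the unit square.

Now let $k\ge2$ and prescribe any family of sets $J_e$. Add the constant terms with one-element sets $J_e$, which does not change $\omega$. Let $M$ be the matching of Remark 1. Each $J_e$ contains at most $k/2$ pairs of $M$. By Hall's theorem, every $uv\in M$ can be given $\lfloor2d_{uv}/k\rfloor$ terms containing it, with no term given to two pairs.

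Use the construction above on each pair that receives at least two terms, and set all remaining terms equal to $0$. By (5), the number of components of $S$ is

$$\prod_{uv\in M}\max\{1,\lfloor2d_{uv}/k\rfloor\}\ \ge\ \prod_{uv\in M}\frac{d_{uv}}k\ \ge\ 2^{\omega/2}\,k^{-n/2}.$$

Fix $k\ge2$ and a sufficiently large $s$, and consider any class of patterns $(J_e)$ with a one-variable term in each row. Together with Theorem 3, the example shows that the worst-case total Betti number over the class is $2^{O(n)}$ if and only if $\omega=O(n)$ on the class.

## 7. Conclusion

For monotone semialgebraic terms of bounded arity and complexity, a system of fuzzy relational equalities reduces to $2^{O(n+\omega)}$ pieces with $O(n)$ terms each. The same quantity bounds the Betti numbers, the number of convex cells in the piecewise-linear case, and, up to a polynomial factor, the running times of the algorithms. The fuzzy vertex cover number $\omega$ determines which overlap patterns guarantee single-exponential topological complexity.

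The constants are large and have not been optimized, so the algorithms are of theoretical interest. For nonlinear terms, the algorithm is randomized and solves the decision version. A deterministic algorithm for that case and the true dependence of the constants on $k$ are left open.
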